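# WHEN IS A DISTRIBUTIONALLY ROBUST MULTISTAGE PROGRAM WELL-DEFINED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the conditional distributions in a multistage stochastic program are known only to lie in given sets, the recursion alternates suprema with infima, and measurability may be lost. Suppose the horizon is finite, the decisions are finite-dimensional, the costs are Borel, and the sets of distributions have analytic graphs and do not depend on the decisions. Then convexity of the costs in the decisions is shown to keep the recursion defined. No semicontinuity, compactness, interior point, or dominating measure is needed. If the costs also have Borel lower bounds with bounded expectations, the recursion gives the optimal value over Borel policies, and countably many admissible laws determine that value. If, in addition, each stage's feasible set is bounded and the sets of distributions are closed under mixtures, a minimax theorem holds. Once a single binary variable is allowed, the assertion that the recursion is always defined becomes equivalent to the Lebesgue measurability of all projective sets.

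## 1. A formulation of the problem under ambiguity

A decision-maker acts at stages $0,\dots,K$, where $K$ is finite. Before acting at stage $k\ge1$, she observes a point $\xi_k$ of a Polish space $\Xi_k$. Her observations so far form a *history* in $H_k=\Xi_1\times\dots\times\Xi_k$; the space $H_0$ is a single point. Her decision at stage $k$ is a vector in $R^{n_k}$, where $n_k=0$ is allowed. Put $N_k=n_0+\dots+n_k$ and $N_{-1}=0$.

Write $M(\Xi)$ for the Polish space of Borel probability measures on $\Xi$. Given a history $x\in H_{k-1}$, the distribution of $\xi_k$ is known only to belong to a nonempty *ambiguity set* $\mathcal P_k(x)\subset M(\Xi_k)$. Throughout, the graph $\{(x,q):q\in\mathcal P_k(x)\}$ is assumed to be analytic.

The cost at stage $k$ is a function $c_k:R^{N_k}\times H_k\to[-\infty,+\infty]$. Constraints are expressed by the value $+\infty$. In sums, and in the definition $\int f=\int f^+-\int f^-$, the expression $\infty-\infty$ means $+\infty$. A function is convex if its epigraph is convex. With these conventions, sums, suprema, integrals, and partial infima preserve convexity. The main hypothesis is:

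**(C)** Each $c_k$ is Borel, and $c_k(\cdot\,;x)$ is convex for every $x\in H_k$.

Let $z$ denote the vector of past decisions. Starting from $\bar p_{K+1}\equiv0$, set

$$
\begin{aligned}
r_k(z,u;x)&=c_k(z,u;x)+\bar p_{k+1}(z,u;x), && x\in H_k,\\
p_k(z;x)&=\inf_{u\in R^{n_k}}r_k(z,u;x), && x\in H_k,\\
\bar p_k(z;x)&=\sup_{q\in\mathcal P_k(x)}\int p_k(z;x,\xi)\,q(d\xi), && x\in H_{k-1}.
\end{aligned}\tag{1}
$$

The recursion is *defined* if every integrand in (1) is measurable for the completion of the measure against which it is integrated. It then ends with a number $p_0\in[-\infty,+\infty]$.

The problem can also be stated without a recursion. Let $\mathfrak P$ be the set of laws $q_1\otimes\dots\otimes q_K$ on $H_K$, where each $q_k$ is a universally measurable selector of $\mathcal P_k$. A set of histories is *polar* if it is null under every $P\in\mathfrak P$. A *policy* $\pi$ consists of universally measurable maps $\pi_k:H_k\to R^{n_k}$. Write

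$$\pi^k=(\pi_0,\dots,\pi_k),\qquad c_k^\pi(x)=c_k(\pi^k(x);x),\qquad J(\pi,P)=E_P\sum_{k=0}^Kc_k^\pi .$$

Functions of a history are regarded as functions of its extensions as well. The *policy problem* is to minimize $\sup_{P\in\mathfrak P}J(\pi,P)$. In discussing it we also assume:

**(L)** There are Borel functions $\ell_k:H_k\to[0,\infty)$ with $c_k(\cdot\,;x)\ge-\ell_k(x)$ and $\sup_{P\in\mathfrak P}E_P\ell_k<\infty$.

When each $\mathcal P_k(x)$ consists of one regular conditional distribution, (1) is the recursion of Olsen [13]. He asked whether it can be carried out and whether its value is unambiguous. His conditions for the first property combine convexity either with a countable dense family of selections or with lower semicontinuity, growth, and boundedness. For a single law there are now two general theories. One uses normal integrands [7], [14], and the other uses lower semianalytic functions [1].

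Ambiguity obstructs the second theory. An infimum over decisions preserves lower semianalyticity, whereas a supremum over distributions preserves upper semianalyticity. The literature therefore adds regularity:

- Shapiro and Li [17] secure measurability through continuity, and Zhang and Sun [19] through semicontinuity and compactness.
- In the nondominated framework of Bouchard and Nutz [3], which is the one used here, Nutz [12] exploits the structure of a frictionless market.
- Neufeld and Šikić [11] treat general convex problems with semianalytic data and prove that optimal policies exist. They assume semicontinuity, a no-arbitrage condition, and a point around which the cost is uniformly bounded. They note that the last assumption is crucial for measurability and that checkable substitutes are hard to find [11, Remark 2.4].
- Carassus and Ferhoune [4] drop convexity and continuity, at the price of the axiom of projective determinacy.

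The policies obtained in [3], [11], [12] are only universally measurable. Clerico [5] recently proved a Borel selection theorem for systems of linear inequalities and suggested applying it to one-step superhedging.

Section 2 shows that (C) alone makes the recursion defined. Section 3 shows that under (C) and (L) it solves the policy problem, that Borel policies suffice, and that countably many laws suffice. Section 4 proves a minimax theorem without semicontinuity, for bounded feasible sets and ambiguity sets closed under mixtures. Section 5 shows what one binary variable does to these conclusions. The main geometric tool is Klee's countable version of Helly's theorem [10]. Standard facts about analytic sets are collected in the Appendix.

## 2. Measurability of the value functions

Below, $X$, $Y$, and $\Xi$ are Polish spaces. A function $f$ is *upper semianalytic* (u.s.a.) if $\{f>t\}$ is analytic for every real $t$. Such functions are universally measurable.

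**THEOREM 2.1.** *Under* (C) *the recursion is defined. The functions $r_k$, $p_k$, and $\bar p_k$ are convex in the decisions and jointly u.s.a. in decisions and history.*

The conclusion of the theorem cannot serve as its own induction hypothesis.

*Example 2.2.* Let $A\subset[0,1]$ be a $\Sigma^1_2$ set, that is, a projection of a coanalytic set. By Kondô's theorem [9, 36.14], $A$ is the projection of a coanalytic set $G\subset R\times[0,1]$ whose sections $G_x$ have at most one point. Let $f$ be $0$ on $G$ and $+\infty$ elsewhere. Then $f$ is u.s.a. and convex in its first variable, and $\inf_uf(u;x)$ vanishes exactly on $A$. In Gödel's constructible universe, $A$ can be chosen nonmeasurable [8, Ch. 25].

The proof therefore works with a smaller class of functions.

**DEFINITION 2.3.** A *convex integrand* on $R^n\times X$ is a Borel function that is convex in its first variable. An *envelope* is a function of the form

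$$f(z;x)=\sup_{y\in D_x}F(z;x,y),$$

where $F$ is a convex integrand on $R^n\times(X\times Y)$ and $D\subset X\times Y$ is analytic with nonempty sections $D_x$. The representation $(F,D)$ is *saturated* if, for every $x$ and every sequence $y_i\in D_x$, some $y\in D_x$ satisfies $F(\cdot\,;x,y)\ge F(\cdot\,;x,y_i)$ for all $i$.

An envelope is u.s.a. and convex in $z$. Any representation becomes saturated when $Y$, $D_x$, and $F$ are replaced by $Y^{\mathbb N}$, $(D_x)^{\mathbb N}$, and $\sup_iF(z;x,y_i)$. Call the result its *saturation*. In a saturated representation the supremum is attained.

Two lemmas are needed. The first is a direct consequence of a classical theorem.

**LEMMA 2.4.** *If $B\subset R^m\times R^n\times X$ is Borel and each $B_x$ is convex, then the projection of $B$ on $R^m\times X$ is Borel and has convex sections. Consequently, a partial infimum of a convex integrand is a convex integrand.*

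*Proof.* Eliminate one coordinate at a time. The fibers along that coordinate are intervals, hence $\sigma$-compact, so the projection is Borel by Proposition A.4. Its sections are again convex. For the last assertion, $\{\inf_uF<t\}$ is the projection of $\{F<t\}$. □

When $X$ is a point, the next lemma is Klee's theorem [10] for Borel sets: convex sets in $R^n$ have a common point if every countable subfamily has one. The version with a parameter is used in §3.

**LEMMA 2.5.** *Let $\mu\in M(X)$, and let $\mathcal C$ be a nonempty family of Borel subsets of $R^n\times X$ with convex sections. Suppose that every countable intersection of members of $\mathcal C$ has nonempty sections $\mu$-a.e. Then there is a Borel map $u:X\to R^n$ such that, for each $C\in\mathcal C$, $u(x)\in C_x$ for $\mu$-a.e. $x$.*

*Proof.* We may assume that $\mathcal C$ is closed under countable intersections.

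Let $n=1$. The endpoints of $C_x$ are Borel functions of $x$ by Lemma 2.4. The quantity

$$\int(\arctan\sup C_x-\arctan\inf C_x)\,\mu(dx)$$

is minimized by some $C^*\in\mathcal C$, namely the intersection of a minimizing sequence. For any $C\in\mathcal C$, the interval $(C\cap C^*)_x$ is then a.e. nonempty and has the same endpoints as $C^*_x$. Let $\arctan u(x)$ be the average of the arctangents of the endpoints of $C^*_x$, with $u(x)=0$ if $C^*_x$ is empty. If the endpoints differ, $u(x)$ lies strictly between them. If they coincide, it equals them. In both cases $u(x)\in C_x$ a.e.

For $n>1$, apply the case just proved to the projections of the members of $\mathcal C$ on the first coordinate. This gives a Borel function $u_1$. The slices $\{(v,x):(u_1(x),v,x)\in C\}$ form a family that is closed under countable intersections and whose members have nonempty sections a.e. Induction on $n$ supplies the other coordinates. □

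Let $(F,D)$ be saturated. Fix $x$ and $t\in[-\infty,+\infty]$, and put $C_y=\{w:F(w;x,y)\le t\}$. For every linear map $T$,

$$T\Big(\bigcap_{y\in D_x}C_y\Big)=\bigcap_{y\in D_x}T(C_y).\tag{2}$$

Indeed, let $s$ belong to the right side. By saturation, any countably many of the convex sets $C_y\cap T^{-1}(s)$ have a common point. By Klee's theorem, all of them do.

**PROPOSITION 2.6.**

(a) *The sum of an envelope and a convex integrand is an envelope.*

(b) *If $(F,D)$ is a saturated representation of $f(z,u;x)$, then*

$$\inf_uf(z,u;x)=\max_{y\in D_x}\ \inf_uF(z,u;x,y).\tag{3}$$

*Thus a partial infimum of an envelope is an envelope.*

(c) *Let $f$ be an envelope on $R^n\times(X\times\Xi)$. Let $\mathcal P(x)\subset M(\Xi)$ be nonempty, with analytic graph. Then $\bar f(z;x)=\sup_{q\in\mathcal P(x)}\int f(z;x,\xi)\,q(d\xi)$ is an envelope.*

*Proof.* (a) Add the integrand to $F$ in a saturated representation, where the supremum is attained.

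(b) The right side of (3) is attained by saturation, and it does not exceed the left side. If it is less than a real number $t$, then (2), with $T(z,u)=z$, gives a $u$ with $f(z,u;x)\le t$. This proves (3). By Lemma 2.4, $\inf_uF$ is a convex integrand.

(c) Let $(F^0,D^0)$ represent $f$. Fix $z$ and $x$. By Proposition A.2, for each rational $t$ there is a universally measurable map $y_t(\xi)\in D^0_{x,\xi}$ such that $F^0(z;x,\xi,y_t(\xi))>t$ whenever $f(z;x,\xi)>t$. Hence

$$\sup_tF^0(z;x,\xi,y_t(\xi))=f(z;x,\xi)\quad\text{for all }\xi.\tag{4}$$

So in the saturation $(F,D)$, whose parameter space we call $Y$, a universally measurable map $y(\xi)$ attains the supremum.

For $\nu\in M(\Xi\times Y)$, let $\nu^\Xi$ be its first marginal. Define

$$\bar D=\{(x,\nu):\nu^\Xi\in\mathcal P(x),\ \nu(D_x)=1\},\qquad \bar F(z;x,\nu)=\int F(z;x,\xi,y)\,\nu(d\xi,dy),\tag{5}$$

where $D_x=\{(\xi,y):(x,\xi,y)\in D\}$. By Proposition A.3, $\bar D$ is analytic and $\bar F$ is a convex integrand.

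If $\nu\in\bar D_x$, then $\bar F(z;x,\nu)\le\int f(z;x,\xi)\,\nu^\Xi(d\xi)$. Conversely, for $q\in\mathcal P(x)$, the law of $(\xi,y(\xi))$ under $q$ belongs to $\bar D_x$ and gives equality. Thus $(\bar F,\bar D)$ represents $\bar f$. □

*Proof of Theorem 2.1.* The function $\bar p_{K+1}$ is an envelope. If $\bar p_{k+1}$ is one, then so are $r_k$, $p_k$, and $\bar p_k$, by the three parts of Proposition 2.6. □

If each $\mathcal P_k$ is a single Borel kernel, Lemma 2.4 and Proposition A.3 show that all the functions in (1) are Borel. In particular, the recursion of [13] is essentially defined whenever its data are Borel and its costs are convex for almost every history. To see this, modify the costs on Borel null sets of histories and argue as in [13, Thm. 2.1]. For that conclusion, the remaining hypotheses of [13, Prop. 3.2 and Thm. 3.4] are unnecessary.

## 3. Agreement of the recursion with the policy problem

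**THEOREM 3.1.** *Assume* (C) *and* (L).

(a) *For every $\varepsilon>0$ there is a Borel policy $\pi$ with $\sup_{P\in\mathfrak P}J(\pi,P)\le p_0+\varepsilon$. One may take $\varepsilon=0$ if, for each $k$ and all $x$ outside a polar set, the infimum defining $p_k(z;x)$ is attained for every $z$.*

(b) *There are $P_1,P_2,\ldots\in\mathfrak P$ such that $\sup_iJ(\pi,P_i)\ge p_0$ for every policy $\pi$.*

*Consequently,*

$$p_0=\inf_{\pi\ \mathrm{Borel}}\ \sup_{P\in\mathfrak P}J(\pi,P)=\inf_\pi\sup_{P\in\mathfrak P}J(\pi,P)=\inf_\pi\sup_iJ(\pi,P_i).$$

Thus $p_0$ depends on the ambiguity sets only through $\mathfrak P$, and on the costs only outside polar sets of histories. This is the counterpart of Olsen's uniqueness theorem. Part (b) says that the problem has the same value as a dominated one, although $\mathfrak P$ itself need not be dominated.

The proof of (a) uses three lemmas. The first extends Clerico's selection theorem [5] from linear to convex inequalities. As in [5], the argument combines an insertion of a Borel function with induction on the dimension.

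**LEMMA 3.2.** *Let $f$ be an envelope on $R^n\times X$, and let $g:X\to[-\infty,+\infty]$ be Borel. Then*

$$S=\{x:f(u;x)\le g(x)\text{ for some }u\}$$

*is coanalytic. If $S=X$, there is a Borel map $u$ with $f(u(x);x)\le g(x)$ for all $x$.*

*Proof.* Take a saturated representation, and put $C_{x,y}=\{u:F(u;x,y)\le g(x)\}$. By (2) with $T=0$, $x\in S$ if and only if $C_{x,y}\ne\emptyset$ for all $y\in D_x$. The set of $(x,y)$ with $C_{x,y}\neq\emptyset$ is Borel by Lemma 2.4, so $S$ is coanalytic.

Now let $S=X$ and $n\ge1$. Let $I_{x,y}$ and $I_x$ be the projections on the first axis of $C_{x,y}$ and of $\{u:f(u;x)\le g(x)\}$. By (2), $I_x=\bigcap_{y\in D_x}I_{x,y}$. By Lemma 2.4, $\{(s,x):s\in I_x\}$ is therefore coanalytic. Put

$$\alpha(x)=\sup_{y\in D_x}\inf I_{x,y},\qquad \beta(x)=\inf_{y\in D_x}\sup I_{x,y}.$$

Then $\alpha$ and $-\beta$ are u.s.a., and $(\alpha(x),\beta(x))\subset I_x\subset[\alpha(x),\beta(x)]$. Since $I_x\ne\emptyset$, we have $\alpha\le\beta$.

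For each rational $t$, Lusin's separation theorem gives a Borel set $B_t$ that contains $\{\alpha>t\}$ and misses $\{\beta<t\}$. The Borel function $h(x)=\sup\{t:x\in B_t\}$ satisfies $\alpha\le h\le\beta$.

If $\alpha(x)=\beta(x)$, then $h(x)\in I_x$. Otherwise $I_x$ contains a rational. Hence $X$ is covered by the coanalytic sets $\{x:h(x)\in I_x\}$ and $\{x:t\in I_x\}$, $t$ rational. Novikov's theorem (Proposition A.1) refines this cover to a Borel partition. This yields a Borel function $u_1$ with $u_1(x)\in I_x$ for all $x$.

The envelope $f(u_1(x),\cdot\,;x)$ satisfies the hypothesis in dimension $n-1$, and induction finishes the proof. □

Majorization results like the next one go back to Dellacherie [6].

**LEMMA 3.3.** *Let $f$ be u.s.a. on $X\times\Xi$, let $g$ be Borel on $X$, and let $\mathcal P(x)\subset M(\Xi)$ have analytic graph. Suppose that $\int f(x,\xi)\,q(d\xi)\le g(x)$ whenever $q\in\mathcal P(x)$. Then some Borel function $h\ge f$ has the same property.*

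*Proof.* Give the rationals $\mathbb Q$ the discrete topology. For $A\subset X\times\Xi\times\mathbb Q$, put $f_A(x,\xi)=\sup\{t:(x,\xi,t)\in A\}$. Let $\Phi(A)$ mean that $A$ is analytic and that $\int f_A(x,\xi)\,q(d\xi)\le g(x)$ whenever $q\in\mathcal P(x)$.

Suppose the sets $A_w$ are the sections of one analytic set. Then $(w,x,q)\mapsto\int f_{A_w}(x,\xi)\,q(d\xi)$ is u.s.a. by Proposition A.3. Hence the set of $w$ for which $\Phi(A_w)$ fails is analytic.

The set $A=\{(x,\xi,t):t<f(x,\xi)\}$ satisfies $\Phi$. By the reflection theorem (Proposition A.5), so does some Borel set $B\supset A$. Take $h=f_B$. □

**LEMMA 3.4.** *Let $f:H_m\to[0,\infty]$ be u.s.a. There are Borel functions $a_k:H_k\to[0,\infty]$, $0\le k\le m$, with $a_0=\sup_{P\in\mathfrak P}E_Pf$, $a_m\ge f$, and*

$$\int a_k(x,\xi)\,q(d\xi)\le a_{k-1}(x)\quad\text{for all }x\in H_{k-1},\ q\in\mathcal P_k(x).\tag{6}$$

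*In particular, every analytic polar set lies in a Borel polar set.*

*Proof.* Put $f_m=f$ and $f_{k-1}(x)=\sup_{q\in\mathcal P_k(x)}\int f_k(x,\xi)\,q(d\xi)$. These functions are u.s.a. For bounded $f$, choosing $\varepsilon$-optimal selectors at each stage (Proposition A.2) shows that $f_0=\sup_PE_Pf$. The general case follows by truncation and monotone convergence.

Set $a_0=f_0$, and apply Lemma 3.3 successively to obtain $a_k\ge f_k$ satisfying (6). For the last assertion, let $f$ be the indicator of the set and take $\{a_m\ge1\}$. □

A normalization will be convenient. Apply Lemma 3.4 to $f=\sum_k\ell_k$. Then $a_0<\infty$, and (6) gives $a_k\ge\ell_k$. Call a history *regular* if the functions $a_j$ are finite at it and at all its initial segments. By (6), a regular history is followed by a regular one $q$-almost surely, for every admissible $q$.

At irregular histories, reset $a_k$ to $0$. Reset $c_k(z,u;x)$ there to $0$ for $u=0$ and to $+\infty$ for $u\ne0$. This changes neither $J$ nor the functions in (1) at regular histories. It also preserves (6) and the hypotheses of Theorems 3.1 and 4.1. So we may assume that

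$$a_k\text{ is finite},\qquad c_k\ge-a_k,\qquad\text{and (6) holds.}\tag{7}$$

Then $E_Pa_k\le a_0$ for all $P\in\mathfrak P$, and $p_k$, $r_k$, and $\bar p_{k+1}$ are at least $-(K+1)a_k$. These bounds justify the uses of Fubini's theorem and monotone convergence below.

*Proof of Theorem 3.1(a).* Let $\delta=\varepsilon/(K+1)$. We construct Borel maps $\pi_k$ and Borel functions $g_k(x)\ge p_k(\pi^{k-1}(x);x)$, with $g_0=p_0$ and $g_{K+1}=0$, such that

$$E_Pc_k^\pi+E_Pg_{k+1}\le E_Pg_k+\delta\quad\text{for all }P\in\mathfrak P.\tag{8}$$

Suppose $\pi^{k-1}$ and $g_k$ have been constructed. Apply Lemma 3.2 to the envelope $r_k(\pi^{k-1}(x),u;x)$ and the function $g_k+\delta$.

If $\delta>0$, then $S=H_k$, because $p_k>-\infty$. If $\delta=0$, the complement of $S$ is analytic, and it is polar by the attainment hypothesis. It therefore lies in a Borel polar set. Raising $g_k$ to $+\infty$ on that set changes no expectation and makes $S=H_k$. In both cases we obtain a Borel map $\pi_k$ with

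$$c_k^\pi(x)+\bar p_{k+1}(\pi^k(x);x)\le g_k(x)+\delta\quad\text{for all }x.$$

For $k=K$, this gives (8). For $k<K$, let $\gamma=g_k+\delta-c_k^\pi$ where $g_k$ is finite, and let $\gamma=+\infty$ elsewhere. Lemma 3.3 gives a Borel function $g_{k+1}(x,\xi)\ge p_{k+1}(\pi^k(x);x,\xi)$ such that

$$\int g_{k+1}(x,\xi)\,q(d\xi)\le\gamma(x)\quad\text{for all }q\in\mathcal P_{k+1}(x).$$

Integration gives (8). Combining the inequalities (8) yields $J(\pi,P)\le p_0+\varepsilon$. □

For part (b), define a *subsystem* $\sigma$ to be a choice, for each $k$, of countably many Borel maps $q:E\to M(\Xi_k)$. Here each domain $E\subset H_{k-1}$ is Borel, and $q(x)\in\mathcal P_k(x)$ for all $x\in E$.

Run (1) with $\mathcal P_k(x)$ replaced by the set of values at $x$ of these maps, taking $\sup\emptyset=-\infty$. By Lemma 2.4, the resulting functions $r_k^\sigma$, $p_k^\sigma$, and $\bar p_k^\sigma$ are convex integrands. They increase with $\sigma$ and do not exceed $r_k$, $p_k$, and $\bar p_k$. A countable union of subsystems is a subsystem.

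**LEMMA 3.5.** *Under* (C), *some subsystem satisfies $p_0^\sigma=p_0$.*

*Proof.* Consider the following statements.

$(\mathrm R_k)$ For every $\mu\in M(H_k)$ and every Borel $w:H_k\to R^{N_k}$, some $\sigma$ satisfies $r_k^\sigma(w(x);x)=r_k(w(x);x)$ $\mu$-a.e.

$(\mathrm V_k)$ For every $\mu\in M(H_k)$ and every Borel $z:H_k\to R^{N_{k-1}}$, some $\sigma$ satisfies $p_k^\sigma(z(x);x)=p_k(z(x);x)$ $\mu$-a.e.

Statement $(\mathrm R_K)$ is trivial, and $(\mathrm V_0)$ is the lemma. Two implications connect them.

*$(\mathrm R_k)$ implies $(\mathrm V_k)$.* Choose $\sigma^*$ to maximize $\int\arctan p_k^\sigma(z(x);x)\,\mu(dx)$, by taking the union of a maximizing sequence. For every $\sigma$, comparison with $\sigma\cup\sigma^*$ shows that $p_k^\sigma(z(x);x)\le p_k^{\sigma^*}(z(x);x)$ a.e.

Suppose $(\mathrm V_k)$ fails. Then there are a real $t$ and a Borel set $E$ of positive measure on which

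$$p_k^{\sigma^*}(z(x);x)<t<p_k(z(x);x).$$

Each set $C^\sigma=\{(u,x):r_k^\sigma(z(x),u;x)\le t\}$ has nonempty sections a.e. on $E$. Moreover, $\bigcap_iC^{\sigma_i}$ contains $C^{\cup_i\sigma_i}$. Apply Lemma 2.5, with $\mu$ conditioned on $E$. It gives a single Borel map $u$ such that, for every $\sigma$,

$$r_k^\sigma(z(x),u(x);x)\le t\quad\text{a.e. on }E.$$

By $(\mathrm R_k)$ with $w=(z,u)$, we get $r_k(z(x),u(x);x)\le t$ a.e. on $E$. This contradicts $p_k(z(x);x)>t$.

*$(\mathrm V_{k+1})$ implies $(\mathrm R_k)$.* Let $t$ be rational. By Proposition A.2, there are a Borel set $E_t$, differing from $\{x:\bar p_{k+1}(w(x);x)>t\}$ by a $\mu$-null set, and a Borel selector $q_t$ of $\mathcal P_{k+1}$ on $E_t$, such that

$$\int p_{k+1}(w(x);x,\xi)\,q_t(d\xi\mid x)>t\quad\text{on }E_t.$$

Choose $\mu'\in M(H_{k+1})$ dominating all the measures $(1_{E_t}\mu)\otimes q_t$. Apply $(\mathrm V_{k+1})$ to $\mu'$ and the map $(x,\xi)\mapsto w(x)$. Adjoin the maps $q_t$ to the resulting subsystem $\sigma$; this does not change $p^\sigma_{k+1}$.

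By Fubini's theorem, $\bar p_{k+1}^\sigma(w(x);x)>t$ a.e. on $E_t$, for every $t$. Hence $\bar p^\sigma_{k+1}(w(x);x)=\bar p_{k+1}(w(x);x)$ a.e., which gives $(\mathrm R_k)$. □

*Proof of Theorem 3.1(b).* Take $\sigma$ from Lemma 3.5. For each $k$, choose universally measurable selectors $q_{k,1},q_{k,2},\dots$ of $\mathcal P_k$, defined everywhere, that include extensions of all the stage $k$ maps of $\sigma$. Put

$$\lambda=\Big(\sum_i2^{-i}q_{1,i}\Big)\otimes\dots\otimes\Big(\sum_i2^{-i}q_{K,i}\Big),\qquad \mathfrak P_\lambda=\{P\in\mathfrak P:P\ll\lambda\}.$$

Fix a policy $\pi$. Define universally measurable functions by $W_K=c_K^\pi$ and

$$W_k(x)=c_k^\pi(x)+\sup_i\int W_{k+1}(x,\xi)\,q_{k+1,i}(d\xi\mid x).$$

Backward induction gives $W_k\ge-(K+1)a_k$ and $W_k(x)\ge p_k^\sigma(\pi^{k-1}(x);x)$. Thus $W_0\ge p_0$.

Let $t<p_0$. Suppose that kernels for the first $k$ stages have been chosen so that

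$$E\Big[\sum_{j<k}c_j^\pi+W_k\Big]>t.$$

This holds for $k=0$. By monotone convergence, the inequality survives when the supremum defining $W_k$ is restricted to $i\le m$, for some finite $m$. At each $x$, use $q_{k+1,i}$ with the first maximizing index $i\le m$. The inequality then holds with $k+1$ in place of $k$. After $K$ steps we have a law $P\in\mathfrak P_\lambda$ with $J(\pi,P)>t$. Therefore

$$\sup_{P\in\mathfrak P_\lambda}J(\pi,P)\ge p_0\quad\text{for every }\pi.$$

Finally, let $a=\sum_ka_k$. The map $P\mapsto(1+a)\,dP/d\lambda$ embeds $\mathfrak P_\lambda$ in the separable space $L_1(\lambda)$. Choose a sequence $P_i$ that is dense for the induced metric. In that metric $E_Pa$ is continuous, and $E_P[a+\sum_kc_k^\pi]$ is lower semicontinuous by Fatou's lemma. So $J(\pi,\cdot)$ is lower semicontinuous, and its supremum over the $P_i$ equals its supremum over $\mathfrak P_\lambda$. □

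The theorem gives a multiperiod form of the application proposed in [5]. No absence of arbitrage is assumed.

**COROLLARY 3.6.** *Let $S_k:H_k\to R^d$ be Borel, let $f$ be u.s.a. on $H_K$, and let $v\in R$. If some policy satisfies*

$$v+\sum_{k<K}\pi_k\cdot(S_{k+1}-S_k)\ge f$$

*outside a polar set, then some Borel policy does.*

*Proof.* Add a stage with no decision, with $\Xi_{K+1}=[-\infty,+\infty]$ and $\mathcal P_{K+1}(x)=\{\delta_t:t\le f(x)\}$. This ambiguity set has analytic graph. Let the last cost be $0$ if $v+\sum_ku_k\cdot(S_{k+1}-S_k)\ge\xi_{K+1}$, and $+\infty$ otherwise. Let the other costs be $0$.

The map $x\mapsto\delta_{f(x)}$ is a universally measurable selector. So a policy has worst-case cost $0$ if it satisfies the stated inequality outside a polar set, and $+\infty$ if it does not. Apply Theorem 3.1. □

## 4. Interchange of the infimum and the supremum

A set $\mathcal P\subset M(\Xi)$ is *closed under mixtures* if it contains $\int q\,m(dq)$ for every probability measure $m$ carried by $\mathcal P$. Closed convex sets have this property.

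**THEOREM 4.1.** *Assume* (C) *and* (L). *Assume also, for all $k$, $z$, and $x$:*

(i) *$\mathcal P_k(x)$ is closed under mixtures;*

(ii) *$\{u:c_k(z,u;x)<\infty\}$ is bounded.*

*Then*

$$p_0=\inf_\pi\sup_{P\in\mathfrak P}J(\pi,P)=\sup_{P\in\mathfrak P}\inf_\pi J(\pi,P).$$

Thus the robust value is the supremum of the values of ordinary stochastic programs. For fixed linear recourse, (ii) follows from Olsen's condition that $A_{kk}w=0$ and $w\ge0$ imply $w=0$. The bound need not be uniform, and no set is assumed closed.

The proof rests on a finite-dimensional lemma in which countable mixtures take the place of semicontinuity.

**LEMMA 4.2.** *Let $f_1,f_2,\ldots:R^n\to[0,\infty]$ be convex functions, all equal to $+\infty$ outside one bounded set. For a probability vector $\lambda$, put $f_\lambda=\sum_i\lambda_if_i$. Then*

$$\inf_u\sup_if_i(u)=\sup_{\lambda\in\Lambda}\inf_uf_\lambda(u),$$

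*where $\Lambda$ is the set of strictly positive probability vectors.*

*Proof.* Let $v$ be the right side. We may assume $v<\infty$, and we need only prove "$\le$". For $\lambda\in\Lambda$, the set $C_\lambda=\{f_\lambda<\infty\}$ is nonempty, bounded, and convex.

By the Lindelöf property, $\bigcap_{\lambda\in\Lambda}\operatorname{cl}C_\lambda$ is the intersection of countably many of these closed sets. Let $\lambda^*$ be a mixture, with positive weights, of the corresponding vectors. Then $\operatorname{cl}C_{\lambda^*}$ is the smallest of all the sets $\operatorname{cl}C_\lambda$. Let $U$ be the relative interior of $C_{\lambda^*}$.

Take any probability vector $\lambda$ and any $0<\theta<1$, and put $\lambda'=(1-\theta)\lambda+\theta\lambda^*\in\Lambda$. Since $C_{\lambda'}\subset C_{\lambda^*}$, minimality shows that these two sets have the same closure. They therefore have the same relative interior $U$ [16, Cor. 6.3.1]. This has two consequences.

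First, every $f_\lambda$ is finite on $U$. Hence $\sup_if_i$ is finite on $U$, because an unbounded nonnegative sequence has an infinite average.

Second, [16, Cor. 7.3.1] gives

$$(1-\theta)\inf_Uf_\lambda\le\inf_Uf_{\lambda'}=\inf f_{\lambda'}\le v.$$

So $\inf_Uf_\lambda\le v$ for every $\lambda$, including those with finite support.

By the theorem of the alternative [16, Thm. 21.1], there are points $u_m\in U$ with $f_i(u_m)<v+1/m$ for $i\le m$. A subsequence converges to some $\bar u\in\operatorname{cl}U$. Fix $u^0\in U$ and $0<\theta<1$. The points $(1-\theta)u_m+\theta u^0$ of this subsequence converge to $u^\theta=(1-\theta)\bar u+\theta u^0$, which lies in $U$. Each $f_i$ is continuous on $U$ [16, Thms. 6.1 and 10.1]. Hence

$$\sup_if_i(u^\theta)\le(1-\theta)v+\theta\sup_if_i(u^0).$$

Let $\theta\to0$. □

*Proof of Theorem 4.1.* Assume (7). We repeat the construction (5) without saturating. The parameters that result are nested distributions in the sense of Pflug [15].

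Let $Y_K$ be a point, $D^K=H_K\times Y_K$, and $F_K=p_K$. Working backward, put $Y_{k-1}=M(\Xi_k\times Y_k)$ and

$$
\begin{aligned}
D^{k-1}&=\{(x,\nu):\nu^\Xi\in\mathcal P_k(x),\ \nu(D_x^k)=1\},\\
G_{k-1}(w;x,\nu)&=c_{k-1}(w;x)+\int F_k(w;x,\xi,y)\,\nu(d\xi,dy),\\
F_{k-1}(z;x,\nu)&=\inf_uG_{k-1}(z,u;x,\nu).
\end{aligned}
$$

Each $D^k$ is analytic with nonempty sections. The functions $F_k$ and $G_k$ are convex integrands, and on $D^k$ they are at least $-(K+1)a_k$. We claim that

$$p_k(z;x)=\sup_{y\in D^k_x}F_k(z;x,y).\tag{9}$$

This holds for $k=K$. Suppose it holds for $k$. Take selectors as in (4), enumerate them, and use at each $\xi$ the best of the first $m$. Monotone convergence shows that

$$r_{k-1}(w;x)=\sup_{\nu\in D_x^{k-1}}G_{k-1}(w;x,\nu).$$

Fix $z$ and $x$. Applying (3) to the saturation of this representation gives $\nu_1,\nu_2,\ldots\in D_x^{k-1}$ with

$$p_{k-1}(z;x)=\inf_u\sup_iG_{k-1}(z,u;x,\nu_i).$$

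By (ii), Lemma 4.2 applies after a constant is added. It shows that

$$p_{k-1}(z;x)=\sup_{\lambda\in\Lambda}F_{k-1}\Big(z;x,\sum_i\lambda_i\nu_i\Big).$$

By (i), the mixtures $\sum_i\lambda_i\nu_i$ lie in $D_x^{k-1}$. Since $F_{k-1}\le p_{k-1}$ on $D^{k-1}$, this proves (9) for $k-1$.

Now fix $y_0\in D^0$, and successively draw $(\xi_k,y_k)$ from the distribution $y_{k-1}$. Almost surely, $(\xi_1,\dots,\xi_k,y_k)\in D^k$ for every $k$. Let $P$ be the law of $(\xi_1,\dots,\xi_K)$.

The conditional distribution of $\xi_k$, given the history $x\in H_{k-1}$, is a mixture of the marginals $y_{k-1}^\Xi$. For almost every $x$, this mixture is carried by $\mathcal P_k(x)$, so it belongs to $\mathcal P_k(x)$ by (i). After the kernels are changed on null sets, we see that $P\in\mathfrak P$.

For any policy $\pi$, put $Z_k=F_k(\pi^{k-1};\xi_1,\dots,\xi_k,y_k)$ and $Z_{K+1}=0$. The definition of $F_k$ gives

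$$Z_k\le c_k^\pi+E[Z_{k+1}\mid\xi_1,y_1,\dots,\xi_k,y_k].$$

Hence $F_0(y_0)\le J(\pi,P)$. By (9), $p_0\le\sup_P\inf_\pi J(\pi,P)$. The reverse inequality follows from Theorem 3.1. □

*Example 4.3.* Let $K=1$ and $\Xi_1=\{1,2,\dots\}$, with one real decision $u$ at stage $0$.

First take the cost $(1-u/\xi)^+$ and allow all distributions. Next restrict $u$ to $[0,1]$, take the cost $\xi u$ for $u>0$ and $1$ for $u=0$, and allow the finitely supported distributions. In both problems $p_0=1$, while each single distribution gives the value $0$. Thus (ii) cannot be omitted, and (i) cannot be weakened to convexity.

## 5. The effect of one binary variable

Call a program *almost convex* if it has the following form:

- Each $\Xi_k$ is a cube, and $\mathcal P_k(x)=M(\Xi_k)$.
- The objective is affine, with values in $[0,1]$ on the feasible set.
- The constraints are linear or second-order cone constraints with Borel right-hand sides.
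- In addition, one coordinate of the last decision must be $0$ or $1$.

Without the last requirement, such a program satisfies (C) and (L). Recall that the *projective* sets are those obtained from Borel sets by finitely many projections and complementations.

**THEOREM 5.1.** *The following statements are equivalent in ZFC.*

(a) *The recursion is defined for every program with Borel costs, convex or not.*

(b) *The recursion is defined for every almost convex program.*

(c) *Every projective subset of $[0,1]$ is Lebesgue measurable.*

Statement (c) is false in the constructible universe [8]. It holds in Solovay's model of ZFC, whose construction uses an inaccessible cardinal [18]. Granting the consistency of such a cardinal, ZFC therefore does not decide (b).

The proof uses the fact that the complement of a point in $R^m$ is the union of two convex sets, the lexicographically larger points and the lexicographically smaller ones.

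**LEMMA 5.2.** *For $d\in[-2,2]^m$, consider the problem of minimizing $1-\theta$ over $\theta\in[0,1]$, $b\in\{0,1\}$, and nonnegative $s_j^\pm,t_j^\pm,w_j^\pm$, subject to*

$$
\begin{gathered}
t_0^+=3b,\qquad t_0^-=3(1-b),\qquad \theta\le t_m^\pm,\\
s_j^\pm=t_{j-1}^\pm\pm d_j,\qquad (t_j^\pm)^2\le s_j^\pm w_j^\pm\qquad(1\le j\le m).
\end{gathered}\tag{10}
$$

*Its minimum is $1$ if $d=0$, and $0$ otherwise. A minimizer can be chosen as a Borel function of $d$.*

*Proof.* Consider separately the chain of variables marked $+$ and the chain marked $-$. If $s_j=0$, then $t_j=0$. If $s_j>0$, one may take $t_j=3$ and $w_j=9/s_j$. Then $s_{j+1}>0$, so the chain can remain at $3$ to the end.

One chain starts at $3$ and the other at $0$. If $d=0$, the second stays at $0$ and forces $\theta=0$. Otherwise, take $b=0$ if the first nonzero coordinate of $d$ is positive, and $b=1$ if it is negative. The chain that starts at $0$ can then move to $3$ at that coordinate, so $\theta=1$ is feasible. These choices are Borel in $d$. □

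*Proof of Theorem 5.1.* Clearly (a) implies (b).

Assume (b). Any projective set $A\subset[0,1]$ can be written as

$$A=\{x:\exists u_1\,\forall y_1\cdots\exists u_m\,\forall y_m\ \ (x,u,y)\in B\},$$

where $B$ is Borel and all the variables range over $[0,1]$. Construct a program as follows.

- There is no decision at stage $0$.
- At stage $1$, $x$ is observed and $u_1\in[0,1]$ is chosen.
- At stage $j$, for $2\le j\le m$, $y_{j-1}$ is observed and $u_j\in[0,1]$ is chosen.
- At stage $m+1$, $y_m$ and a point $v\in[0,1]^m$ are observed. Put $\phi=v$ if $(x,v,y)\notin B$, and $\phi=(2,\dots,2)$ otherwise. The last problem is (10) with $d=u-\phi$.

The last stage has value $1$ if $v=u$ and $(x,u,y)\notin B$, and value $0$ otherwise. The recursion is defined by (b), and all point masses are admissible. So each worst-case expectation is a pointwise supremum, and

$$p_1(x)=\inf_{u_1}\sup_{y_1}\cdots\inf_{u_m}\sup_{y_m}\big(1-1_B(x,u,y)\big)=1-1_A(x).$$

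Lebesgue measure belongs to $\mathcal P_1$, so $A$ is Lebesgue measurable. This proves (c).

Assume (c). The argument now parallels the one given in [4] under projective determinacy. By the isomorphism theorem for measures [9, 17.41], projective sets in Polish spaces are universally measurable. Call $f$ projective if $\{(x,t):f(x)>t\}$ is projective. This class contains the Borel functions. It is closed under sums, negation, and infima and suprema over projective sets.

Let $f\ge0$ be projective. By inner regularity, $\int f(x,\xi)\,q(d\xi)>s$ if and only if some compact subset of $\{(\xi,t):0<t<f(x,\xi)\}$ has measure greater than $s$ under the product of $q$ and Lebesgue measure. This is a projective condition on $(x,q,s)$. Treating positive and negative parts separately, we conclude that integration preserves the class. Thus every function in (1) is projective, and (a) follows. □

The case $m=1$ already produces every $\Sigma^1_2$ set $A$. So in the constructible universe, the recursion fails for an almost convex program with three stages. The conclusions of Theorem 3.1 fail without any additional axiom.

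*Example 5.3.* Choose $u\in[0,1]$, observe $\xi\in[0,1]$, and solve (10) with $d=u-\xi$. Then $p_0=1$. Countably many laws have only countably many atoms in all, and choosing $u$ outside that set costs $0$ under each of them. Thus Theorem 3.1(b) fails.

Next let $B\subset[0,1]^2$ be a Borel set whose sections are all nonempty and which contains the graph of no Borel function [2]. Use the construction in the proof of Theorem 5.1 with $m=1$, ignoring $y_1$. Then $p_1\equiv0$, so $p_0=0$. But for every Borel policy there is an $x$ with $(x,\pi_1(x))\notin B$, so its worst-case cost is at least $1$. Thus Theorem 3.1(a) fails as well.

## Appendix

The following published results are used above. All spaces are Polish.

**PROPOSITION A.1** [9, §14, 21.10, 28.5]. *Analytic sets are universally measurable. They are preserved by countable unions, countable intersections, and Borel images and preimages. Two disjoint analytic sets are separated by a Borel set* (Lusin). *If coanalytic sets $C_1,C_2,\dots$ cover the space, there is a partition of the space into Borel sets $B_i\subset C_i$* (Novikov).

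**PROPOSITION A.2** [1, Lemma 7.27, Props. 7.49 and 7.50]. *An analytic set $A\subset X\times Y$ has a universally measurable selector on its projection* (Jankov–von Neumann). *For any $\mu\in M(X)$, the selector is Borel on a Borel subset of the projection that differs from the projection by a $\mu$-null set. If $f$ is bounded and u.s.a. on $A$ and $\varepsilon>0$, a universally measurable selector can be chosen whose value of $f$ is within $\varepsilon$ of $\sup_{y\in A_x}f(x,y)$.*

**PROPOSITION A.3** [1, Props. 7.29, 7.45, 7.46, and 7.48]. *If $f$ is Borel, or u.s.a., on $X\times\Xi$, then so is $(x,q)\mapsto\int f(x,\xi)\,q(d\xi)$ on $X\times M(\Xi)$. Integration against a universally measurable kernel preserves universal measurability. Fubini's theorem holds for such kernels when the integrand's negative part is integrable.*

For the convention on $\infty-\infty$ used here, apply the cited results separately to $f^+$ and $f^-$.

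**PROPOSITION A.4** (Arsenin–Kunugui [9, 18.18]). *A Borel subset of $X\times Y$ whose sections in $Y$ are $\sigma$-compact has a Borel projection on $X$.*

**PROPOSITION A.5** (First reflection theorem [9, 35.10], dual form). *Let $\Phi$ be a property of subsets of $X$. Suppose that $\{w:\Phi(A_w)\}$ is coanalytic for every Polish space $W$ and every analytic set $A\subset W\times X$. Then every analytic set with property $\Phi$ is contained in a Borel set with property $\Phi$.*

## REFERENCES

[1] D. P. BERTSEKAS AND S. E. SHREVE (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, New York.

[2] D. BLACKWELL (1968). *A Borel set not containing a graph*. Ann. Math. Statist., 39, pp. 1345–1347.

[3] B. BOUCHARD AND M. NUTZ (2015). *Arbitrage and duality in nondominated discrete-time models*. Ann. Appl. Probab., 25, pp. 823–859.

[4] L. CARASSUS AND M. FERHOUNE (2024). *Nonconcave robust utility maximization under projective determinacy*. arXiv:2403.11824.

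[5] E. CLERICO (2026). *Borel selection of dominating hyperplanes*. arXiv:2603.19973.

[6] C. DELLACHERIE (1980). *Un cours sur les ensembles analytiques*. In Analytic Sets, Academic Press, New York, pp. 183–316.

[7] I. V. EVSTIGNEEV (1976). *Measurable selection and dynamic programming*. Math. Oper. Res., 1, pp. 267–272.

[8] T. JECH (2003). *Set Theory*, 3rd ed. Springer, Berlin.

[9] A. S. KECHRIS (1995). *Classical Descriptive Set Theory*. Springer, New York.

[10] V. L. KLEE (1956). *The structure of semispaces*. Math. Scand., 4, pp. 54–64.

[11] A. NEUFELD AND M. ŠIKIĆ (2018). *Robust utility maximization in discrete-time markets with friction*. SIAM J. Control Optim., 56, pp. 1912–1937.

[12] M. NUTZ (2016). *Utility maximization under model uncertainty in discrete time*. Math. Finance, 26, pp. 252–268.

[13] P. OLSEN (1976). *When is a multistage stochastic programming problem well-defined?* SIAM J. Control Optim., 14, pp. 518–527.

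[14] T. PENNANEN AND A.-P. PERKKIÖ (2024). *Convex Stochastic Optimization: Dynamic Programming and Duality in Discrete Time*. Springer, Cham.

[15] G. CH. PFLUG (2009). *Version-independence and nested distributions in multistage stochastic optimization*. SIAM J. Optim., 20, pp. 1406–1420.

[16] R. T. ROCKAFELLAR (1970). *Convex Analysis*. Princeton University Press, Princeton, N. J.

[17] A. SHAPIRO AND Y. LI (2024). *Distributionally robust stochastic optimal control*. arXiv:2406.05648.

[18] R. M. SOLOVAY (1970). *A model of set-theory in which every set of reals is Lebesgue measurable*. Ann. of Math., 92, pp. 1–56.

[19] S. ZHANG AND X. A. SUN (2020). *On distributionally robust multistage convex optimization: New algorithms and complexity analysis*. arXiv:2010.06759.
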